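# A union-bound proof of the marginal-likelihood PAC-Bayes bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal-likelihood PAC-Bayes bound of Valle-Pérez and Louis controls the error of a single hypothesis drawn from a Bayesian posterior. Their proof rests on McAllester's quantifier reversal lemma, and the shortest alternative we know uses an exponential moment, a change of measure and two applications of Markov's inequality. Here we prove the bound at full strength by a union bound and one application of Markov's inequality, with no lemma, test function or tuning parameter. The proof also removes the $\ln m$ term and replaces the denominator $m-1$ by $m$, and we show that the resulting inequality is sharp. Finally, we shorten the proof of the accompanying theorem on power-law learning curves, and correct one of its clauses.

## 1 Introduction

A basic model of learning with zero training error draws a hypothesis from a prior, conditioned on fitting the training set $S$. The prior probability $P(S)$ of such a fit is the marginal likelihood. The main theorem of Valle-Pérez and Louis (2020, Theorem 5.1) says that this one number controls the generalization error $\epsilon(h)$. With probability at least $1-\delta$ over a sample of size $m$, a posterior draw $h$ satisfies, with probability at least $1-\gamma$,

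$$
-\ln(1-\epsilon(h))<\frac{\ln\frac1{P(S)}+\ln m+\ln\frac1\delta+\ln\frac1\gamma}{m-1}. \tag{1}
$$

Their experiments show that this bound tracks the error of deep networks across datasets, architectures and sample sizes.

The apparent difficulty in proving (1) is that $P(S)$ depends on the sample, so the set of hypotheses to be excluded is not known in advance. Existing arguments either cover all possible values of $P(S)$ at once or absorb it into an exponential moment.

In this paper we show that neither device is needed. A hypothesis can violate the bound only when $P(S)$ is large, and then it is unlikely to be the one drawn. Its chance of being drawn cancels against its chance of fitting the sample, so an ordinary union bound applies.

We set out desiderata for a proof in Section 2, and use them to review earlier arguments in Section 3. Section 4 presents the bound and our argument, and Section 5 treats optimality. We evaluate the argument in Section 6, and discuss why it works in Section 7.

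## 2 Desiderata for a proof of the bound

To make the comparison of proofs concrete, we ask for four properties.

- **D.1 full strength:** The proof should cover arbitrary hypothesis spaces and priors, keep $\delta$ and $\gamma$ separate, and give constants no worse than those in (1).
- **D.2 no auxiliary choices:** It should not require a test function, a second prior, an extra random process or a parameter to be tuned.
- **D.3 elementary:** Beyond exchanging two expectations, it should need only one use of Markov's inequality.
- **D.4 sharp:** It should yield an inequality whose numerator cannot be lowered by any positive constant.

## 3 Comparing existing proofs against the desiderata

### 3.1 Notation

Let $\mathcal H$ be a space of hypotheses $h:\mathcal X\to\{0,1\}$ with a prior $P$. As usual, $(h,x)\mapsto h(x)$ is assumed measurable. The sample $S$ consists of $m\ge1$ independent examples from a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$, and $\epsilon(h)=\mathbf P_{(x,y)\sim\mathcal D}[h(x)\ne y]$.

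Write $C(S)$ for the set of hypotheses that make no error on $S$. The marginal likelihood and the posterior are

$$
P(S)=P(C(S)),\qquad Q_S(A)=\frac{P(A\cap C(S))}{P(S)}.
$$

By independence of the examples, each fixed $h$ satisfies

$$
\mathbf P_S[h\in C(S)]=(1-\epsilon(h))^m. \tag{2}
$$

Realizability serves only to make the posterior exist, so we take it to mean that $P(S)>0$ almost surely. Under a weaker definition, samples with $P(S)=0$ may occur. On these there is no posterior and the bound is infinite, so we count no violation. Our proof covers this convention as well.

### 3.2 Proofs that cover every value of the marginal likelihood

Valle-Pérez and Louis (2020, Appendix A.1) turn (2) into a statement at every confidence level. They then invoke the quantifier reversal lemma of McAllester (1998), condition on $C(S)$, and tune a parameter to $1/m$.

Occam's hammer (Blanchard and Fleuret, 2007) instead places a second prior on the inverse posterior density and integrates over level sets. Their Proposition 3, at confidence $\gamma\delta$ and followed by Markov's inequality, also gives (1).

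- **D.1** ✓ Both routes prove the theorem.
- **D.2** ✗ One tunes a parameter, and the other a second prior.
- **D.3** ✗ Most of the work is inside a separate result.
- **D.4** ✗ Both incur the terms $\ln m$ and $m-1$.

### 3.3 Proofs by rejection sampling

Buzaglo et al. (2024, Lemma 3.2 and Corollary 3.3) view the posterior draw as the first consistent member of an infinite sequence of prior draws. They bound the stopping time and apply the finite-class bound to an initial segment of the sequence.

- **D.1** ✗ These statements use the prior mass of the target in place of $P(S)$.
- **D.2** ✗ They require the sequence and a truncation level.
- **D.3** ✗ The stopping time needs its own tail estimate.
- **D.4** ✗ The confidence terms carry larger constants.

### 3.4 Proofs by exponential moments

The standard approach to single-draw bounds goes back to Catoni (2007, Theorem 1.2.7). Its general form is Theorem 1(i) of Rivasplata et al. (2020); see also Alquier (2021, Theorem 2.7) and Viallard et al. (2021).

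This is the simplest earlier route that we know. Stripped down to the present setting, it has five steps:

1. Choose the test function $W(h,S)=\mathbf 1[h\in C(S)]\,e^{-m\ln(1-\epsilon(h))}$, set to zero if $\epsilon(h)=1$.
2. Exchange expectations and use (2) to bound its moment: $\mathbf E_S\mathbf E_{h\sim P}W\le1$.
3. Apply Markov's inequality over $S$ to $\mathbf E_{h\sim P}W$.
4. Change measure from $P$ to $Q_S$.
5. Apply Markov's inequality over $h\sim Q_S$ to $W$.

It fares as follows.

- **D.1** ✓ It proves the theorem.
- **D.2** ✗ The function $W$ has to be supplied.
- **D.3** ✗ It uses a moment bound and two Markov steps.
- **D.4** ✓ It gives the same constants as (3) below.

## 4 Marginal-likelihood PAC-Bayes bound

The arguments above all pass through an intermediate object. We instead estimate directly the probability that the learner returns a violating hypothesis.

**Theorem 4.1 (marginal-likelihood PAC-Bayes bound).** *Let $P$ be any prior on any hypothesis space, let $\mathcal D$ be realizable, and let $0<\delta,\gamma\le1$. With probability at least $1-\delta$ over $S\sim\mathcal D^m$, the following holds with probability at least $1-\gamma$ over $h\sim Q_S$:*

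$$
-\ln(1-\epsilon(h))<\frac{\ln\frac1{P(S)}+\ln\frac1\delta+\ln\frac1\gamma}{m}. \tag{3}
$$

The numerator is nonnegative, so (3) implies (1). When $m=1$, the right side of (1) is read as $+\infty$.

The proof is given in Appendix A.1. For countable $\mathcal H$ it reads as follows. Failure of (3) means that $(1-\epsilon(h))^m\le\gamma\delta P(S)$, and this caps the posterior weight $P(h)/P(S)$. Hence, for each $h$ with $\epsilon(h)<1$,

$$
\mathbf P[\,h\text{ is drawn and violates (3)}\,]\;\le\;
\underbrace{(1-\epsilon(h))^m}_{h\text{ fits the sample}}\cdot
\underbrace{\frac{\gamma\delta\,P(h)}{(1-\epsilon(h))^m}}_{\text{cap on its posterior weight}}
=\gamma\delta\,P(h).
$$

Hypotheses with $\epsilon(h)=1$ are almost surely never drawn. Summing over $h$, a violation has probability at most $\gamma\delta$. So the samples on which its conditional probability exceeds $\gamma$ have probability at most $\delta$. For general $\mathcal H$, the sum becomes an integral.

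## 5 Optimality of the bound

The results of this section are not used in the proof of Theorem 4.1.

### 5.1 Optimality at a fixed sample size

In the worst case the union bound loses nothing, whatever the sample size and confidence levels.

**Proposition 5.1.** *Fix $m\ge1$, $\delta,\gamma\in(0,1)$ and $\eta>0$. If $\eta$ is subtracted from the numerator of (3), then Theorem 4.1 fails for some finite hypothesis space in which the target has positive prior mass.*

The example is constructed in Appendix A.2.

### 5.2 Optimality for power-law learning curves

Valle-Pérez and Louis (2020, Theorem 6.4) also compare the marginal likelihood with the learning curve. Let $S_m$ consist of the first $m$ terms of an i.i.d. sequence of examples, and put

$$
P_e(m)=1-\frac{P(S_{m+1})}{P(S_m)},\qquad e_m=\mathbf E\,P_e(m),\qquad L_m=-\mathbf E\ln P(S_m).
$$

Here $P_e(m)$ is the posterior probability of misclassifying the next example, so $e_m$ is the mean generalization error.

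We keep their telescoping step, an idea also found in Haussler et al. (1994). One pointwise inequality replaces their case split and their uses of the Markov and Chebyshev inequalities.

**Theorem 5.2.** *Suppose that $e_m\sim bm^{-\alpha}$, with $b>0$ and $0<\alpha<1$, and that $P_e(m)\le E<1$ almost surely for all $m$. Then*

$$
\frac1{1-\alpha}\le\liminf_{m\to\infty}\frac{L_m}{bm^{1-\alpha}}\le\limsup_{m\to\infty}\frac{L_m}{bm^{1-\alpha}}\le\frac1{(1-\alpha)(1-E)}.
$$

*If also $\operatorname{Var}P_e(m)=o(e_m)$, then the ratio tends to $1/(1-\alpha)$.*

*Proof.* For $0\le x\le E$,

$$
x\le-\ln(1-x)\le\frac{x}{1-x}\le x+\frac{x^2}{1-E}\le\frac{x}{1-E}.
$$

Let $T_m=\sum_{j=0}^{m-1}e_j$, so that $T_m\sim bm^{1-\alpha}/(1-\alpha)$. Since $P(S_m)=\prod_{j=0}^{m-1}(1-P_e(j))$, we obtain

$$
T_m\le L_m\le T_m+\frac1{1-E}\sum_{j=0}^{m-1}\mathbf E[P_e(j)^2]\le\frac{T_m}{1-E}.
$$

This is the first claim. Under the variance condition, $\mathbf E[P_e(j)^2]=\operatorname{Var}P_e(j)+e_j^2=o(e_j)$. As $T_m\to\infty$, the sum is then $o(T_m)$. ∎

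The original statement asserts that $L_m\sim C'bm^{1-\alpha}$ for some constant $C'$ even without the variance condition. The two-sided estimate above is all that optimality up to a constant requires. Read as the existence of a limit, however, that clause is false.

**Proposition 5.3.** *There is a realizable problem with $e_m\sim bm^{-1/2}$, $b>0$, and $P_e(m)\le1/2$, for which $L_m/\sqrt m$ does not converge.*

The proof is in Appendix A.3.

## 6 Evaluating the union-bound proof against the desiderata

- **D.1** ✓ Theorem 4.1 has the hypotheses and the order of quantifiers of the original, and a stronger conclusion.
- **D.2** ✓ The only object introduced is the set of hypotheses that violate the bound.
- **D.3** ✓ The proof bounds the contribution of one hypothesis, averages over the prior, and applies Markov's inequality once.
- **D.4** ✓ This is Proposition 5.1.

## 7 Discussion

Our contribution to Theorem 4.1 is its proof, since inequality (3) can also be reached as in Section 3.4. The two arguments are related. Both rest on (2) and an exchange of expectations, and our cap on the posterior weight does the work of the Markov step over $h$. Because that cap is just the negation of (3), the test function and its moment are unnecessary.

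Giving each hypothesis a failure probability proportional to its prior mass is the classical Occam argument (Blumer et al., 1987; McAllester, 1998). Blanchard and Fleuret (2007, Proposition 2) use the same averaging when the output set has a fixed volume, and turn to their hammer when the volume is random. Our calculation can also be read as the folklore double count that weights each edge of a bipartite graph by a reciprocal degree. Here the edges are the consistent pairs $(h,S)$, and the degrees are $(1-\epsilon(h))^m$ and $P(S)$.

### 7.1 Why a union bound is enough

Quantifier reversal and Occam's hammer allow each hypothesis a whole family of bad events, one for each confidence level. They pay for letting the data select the level.

With zero training error, each hypothesis has only one relevant event, namely that it fits the sample. The probability of this event is fixed before $S$ is drawn, and it determines how large $P(S)$ must be for that hypothesis to violate the bound. Once $h$ is fixed, the randomness of $P(S)$ therefore costs nothing.

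### 7.2 Future work

The prior in Proposition 5.1 is designed to be extremal. It would be useful to know which properties of neural network priors permit a smaller bound. Our proof also concerns exact posterior sampling, and leaves open how closely gradient-based training obeys the same inequality.

## Appendix A: Proofs

### A.1 Proof of Theorem 4.1

The consistent hypotheses that violate (3) form the set

$$
B(S)=\{h\in C(S):(1-\epsilon(h))^m\le\gamma\delta P(S)\}.
$$

Fix $h$ and write $a=(1-\epsilon(h))^m$. By (2), the ratio $\mathbf 1[h\in B(S)]/P(S)$ is nonzero with probability at most $a$. If $a>0$, the definition of $B(S)$ shows that it never exceeds $\gamma\delta/a$. If $a=0$, it vanishes almost surely. In either case its mean over $S$ is at most $\gamma\delta$.

By Markov's inequality and Tonelli's theorem,

$$
\gamma\,\mathbf P_S\big[Q_S(B(S))>\gamma\big]\le\mathbf E_S\,Q_S(B(S))=\mathbf E_{h\sim P}\,\mathbf E_S\frac{\mathbf 1[h\in B(S)]}{P(S)}\le\gamma\delta.
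$$

Dividing by $\gamma$ proves the theorem. ∎

If samples with $P(S)=0$ are allowed, read both the ratio and $Q_S(B(S))$ as zero on them. The proof is unchanged.

### A.2 Proof of Proposition 5.1

Choose $\delta'\in(\delta,1)$, $\gamma'\in(\gamma,1)$ and an integer $n\ge2$ such that

$$
\delta'(\gamma'+n^{-m})<e^\eta\gamma\delta.
$$

For $k\ge m$, let $\mathcal X=\{0,1,\dots,nk\}$ and let the target be identically zero. With $u=(\delta')^{1/m}$, give the input $0$ probability $1-u$ and every other input probability $u/(nk)$.

For each $k$-element set $A\subset\{1,\dots,nk\}$, let $h_A$ equal $0$ on $A$ and $1$ elsewhere. Then $(1-\epsilon(h_A))^m=\delta'n^{-m}$. The fraction of sets $A$ that contain $m$ given distinct nonzero inputs is

$$
r=\prod_{j=0}^{m-1}\frac{k-j}{nk-j},
$$

which tends to $n^{-m}$ as $k\to\infty$. Put $Z=\gamma'+r(1-\gamma')$. Give the target prior mass $r(1-\gamma')/Z$, and divide the remaining mass $\gamma'/Z$ equally among the $h_A$.

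The probability that $S$ consists of $m$ distinct nonzero inputs tends to $\delta'>\delta$ as $k\to\infty$. On every such sample, $P(S)=r/Z$ and the $h_A$ have total posterior mass $\gamma'>\gamma$. Moreover,

$$
\frac{(1-\epsilon(h_A))^m}{P(S)}=\frac{\delta'n^{-m}Z}{r}\longrightarrow\delta'\big(\gamma'+n^{-m}(1-\gamma')\big)<e^\eta\gamma\delta.
$$

The modified bound requires this ratio to exceed $e^\eta\gamma\delta$. For large $k$, it therefore fails with posterior probability greater than $\gamma$ on a set of samples of probability greater than $\delta$. ∎

### A.3 Proof of Proposition 5.3

We use a memorization model of the kind studied by Hutter (2021). Let $\mathcal X=\{1,2,\dots\}\times\{1,2\}$, and give $(k,i)$ probability $p_k=c/k^2$, where $c=3/\pi^2$. Let $\mathcal H=\{0,1\}^{\mathcal X}$ and let the target be identically zero.

Under the prior, the values $h(k,i)$ are independent and equal $1$ with probability $q_{k,i}$. Each pair $(q_{k,1},q_{k,2})$ will be either $(\frac14,\frac14)$ or $(\frac12,0)$. Put

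$$
\ell_k=-\ln\big[(1-q_{k,1})(1-q_{k,2})\big],
$$

which equals $\ln\frac{16}9$ or $\ln2$, respectively.

Every sample has $P(S)>0$. If the next input is $(k,i)$, then $P_e(m)=q_{k,i}$ when that input is new, and $P_e(m)=0$ otherwise. Hence $P_e(m)\le\frac12$ and

$$
e_m=\frac12\sum_kp_k(1-p_k)^m,\qquad L_m=\sum_k\ell_kw_{m,k},\qquad w_{m,k}=1-(1-p_k)^m.
$$

Neither $e_m$ nor $w_{m,k}$ depends on the choice of pairs. By dominated convergence, with dominating function $\min(1,c/s^2)$,

$$
\sqrt m\,e_m=\frac12\int_0^\infty mp_{\lceil s\sqrt m\rceil}\big(1-p_{\lceil s\sqrt m\rceil}\big)^m\,ds\longrightarrow b:=\frac12\int_0^\infty\frac c{s^2}e^{-c/s^2}\,ds\in(0,\infty).
$$

Summing a geometric series gives $\sum_kw_{m,k}=2T_m\sim4b\sqrt m$, where $T_m=\sum_{j=0}^{m-1}e_j$.

Start from $m_0=K_0=0$. For each $n\ge1$, choose $m_n>m_{n-1}$ with $K_{n-1}\le T_{m_n}/n$. Then choose $K_n>K_{n-1}$ with $\sum_{k>K_n}w_{m_n,k}\le T_{m_n}/n$. Since $w_{m,k}\le1$, the block $K_{n-1}<k\le K_n$ carries at least a fraction $1-1/n$ of the total weight $2T_{m_n}$.

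Use the pair $(\frac14,\frac14)$ on odd-numbered blocks and $(\frac12,0)$ on even-numbered blocks. Then $L_{m_n}/\sqrt{m_n}$ tends to $4b\ln\frac{16}9$ along odd $n$ and to $4b\ln2$ along even $n$. These limits differ. ∎
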